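\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\range}{\mathcal{R}}
\DeclareMathOperator{\spn}{span}

\title{ON THE NECESSITY OF THE BROYDEN FAMILY FOR TERMINATION OF
QUASI-NEWTON METHODS ON QUADRATIC PROBLEMS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With exact linesearch, a quasi-Newton method from the one-parameter Broyden
family minimizes a strictly convex quadratic function of $n$ variables in at
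most $n$ iterations, and its iterates are those of the conjugate gradient
method. Forsgren and Odland proved that the family is complete among
symmetric updates that satisfy a range condition and the hereditary
condition. We prove completeness with neither condition, for arbitrary update
rules $(B,s,y)\mapsto B_+$.

Consider a continuous rule that changes $B$ little when $B$ nearly satisfies
the secant equation. We show that termination in $n$ iterations on all
quadratic problems forces the iterates to be those of the conjugate gradient
method. For $n\ge3$, such a rule on the symmetric positive-definite matrices
terminates in $n$ iterations from every initial matrix if and only if it is a
Broyden update with two additional scalings. It also recovers the Hessian if
and only if it belongs to the one-parameter Broyden family. The
classification by termination fails if either assumption on the rule is
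dropped, or if $n+1$ iterations are allowed.

With no assumption of continuity or symmetry, we determine the form of the
rules that reproduce the conjugate gradient method from every initial matrix.
We also prove a converse of Dixon's theorem for arbitrary rules on the
symmetric positive-definite matrices.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study exact linesearch methods for the problem
\begin{equation}\label{qp}
\min_{x\in\R^n} q(x),\qquad q(x)=\tfrac12x^THx+c^Tx, \tag{QP}
\end{equation}
where $n\ge2$ and $H\in\cP$, the set of symmetric positive-definite $n\times n$
matrices. Such a method moves from $x_k$ to $x_{k+1}=x_k+\alpha_kp_k$, the
minimizer of $q$ on the line through $x_k$ with direction $p_k$. We write
$g_k=Hx_k+c$ for the gradient.

The \emph{conjugate gradient method}, CG, solves \eqref{qp} in at most $n$
iterations. So does a \emph{quasi-Newton method}, QN, with updates from the
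Broyden family, and the two have the same iterates. Forsgren and Odland
\cite{FO15} asked which other updates reproduce CG. They showed that there are
none within a framework of sufficient conditions on the update matrix, and
they left open what lies outside that framework.

We answer this question for update rules, that is, for formulas applied in
every iteration and on every problem. We also weaken the requirement on the
method: it need not resemble CG, and must only solve \eqref{qp} in $n$
iterations. Under two mild assumptions on the rule, this already implies
equivalence to CG (Theorem~\ref{thm:cg}), and it determines the update up to
the Broyden parameter and two scalings (Theorem~\ref{thm:main}).

Section~\ref{sec:background} defines the methods and reviews earlier work.
The results are proved in Section~\ref{sec:results}, and
Section~\ref{sec:conclusions} concludes.

\section{Background}\label{sec:background}

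A problem with its starting point is specified by $H$, $x_0$ and $g_0$.
Whenever we replace $H$ by another Hessian, $x_0$ and $g_0$ are kept fixed
unless otherwise stated. Exact linesearch gives
\[
\alpha_k=-\frac{g_k^Tp_k}{p_k^THp_k},\qquad s_k=\alpha_kp_k,\qquad
y_k=g_{k+1}-g_k=Hs_k .
\]
Iteration $k$ is \emph{reached} if all earlier iterations were completed and
$g_k\ne0$. The direction $p_k$ is then computed. The iteration is
\emph{completed} if $g_k^Tp_k\ne0$, and otherwise the method \emph{breaks
down}. We write $p\parallel p'$ if $p=\delta p'$ with $\delta\neq0$, and
$\range(A)$ for the range of a matrix $A$. Let
\[
\cS_k=\spn\{p_0,\dots,p_{k-1}\},\qquad \cZ_k=(H\cS_k)^\perp,\qquad
\cG_k=\spn\{g_0,\dots,g_k\}.
\]
Then $\R^n=\cS_k\oplus\cZ_k$ and $\cG_k=\R g_k+H\cS_k$. If
$p_0,\dots,p_{k-1}$ are \emph{conjugate}, that is, $p_i^THp_j=0$ for $i\ne j$,
then $g_k\in\cS_k^\perp$ and $x_k$ minimizes $q$ over $x_0+\cS_k$.

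\subsection{Conjugate gradient method}

For a nonsingular matrix $B_0$, \emph{CG with preconditioner $B_0$} uses the
directions
\begin{equation}\label{cg}
p_k^{CG}=-B_0^{-1}g_k+\sum_{j=0}^{k-1}
\frac{p_j^THB_0^{-1}g_k}{p_j^THp_j}\,p_j ,
\end{equation}
where the $p_j$ are the earlier directions, in any scaling. These directions
are conjugate, and $g_k^Tp_k^{CG}=-g_k^TB_0^{-1}g_k$. For $B_0\in\cP$ there is
therefore no breakdown, and \eqref{qp} is solved in at most $n$ iterations.
For $B_0=I$ this is the method of Hestenes and Stiefel \cite{HS}, and
$\cG_k=\cS_{k+1}$ is the Krylov subspace
$\cK_{k+1}=\spn\{g_0,Hg_0,\dots,H^kg_0\}$.

\subsection{Quasi-Newton methods}

Let $\cM$ be any set of nonsingular $n\times n$ matrices. A triple $(B,s,y)$
is \emph{admissible} if $B\in\cM$, $s^Ty>0$ and $s^TBs\ne0$.

\begin{definition}
An \emph{update rule} on $\cM$ is any map $\Phi$ from the admissible triples
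to $\cM$. Given $B_0\in\cM$, its QN method is defined by
\[
B_kp_k=-g_k,\qquad B_{k+1}=\Phi(B_k,s_k,y_k).
\]
The rule has \emph{quadratic termination from $B_0$} if this method solves
every problem \eqref{qp}, from every $x_0$, in at most $n$ iterations without
breakdown. It \emph{reproduces CG from $B_0$} if, for every problem and every
$x_0$, $p_k\parallel p_k^{CG}$ in each iteration that is reached, where CG has
preconditioner $B_0$.
\end{definition}

For an admissible triple we write $B_+=\Phi(B,s,y)$ and
\[
\bar B=B-\frac{Bss^TB}{s^TBs},\qquad
w=\frac{y}{s^Ty}-\frac{Bs}{s^TBs},\qquad
\eta=\frac{\|y-Bs\|}{\|s\|}.
\]
Then $s^Tw=0$ and
\begin{equation}\label{bar}
\bar Bs=0,\qquad s^T\bar B=0,\qquad \bar BB^{-1}v=v\quad(v\in s^\perp).
\end{equation}
Thus $\bar B$ has range $s^\perp$ and null space $\R s$, and it maps $y^\perp$
bijectively onto $s^\perp$. The triple $(B,s,y)=(B_k,s_k,y_k)$ of a completed
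iteration is admissible. Since $g_k\parallel Bs$ and $s^Tg_{k+1}=0$, it
satisfies
\begin{equation}\label{grad}
g_k=-\frac{s^Ty}{s^TBs}\,Bs,\qquad g_{k+1}=(s^Ty)\,w .
\end{equation}
A rule may therefore use both gradients, as well as $p_k$ and $\alpha_k$. The
case $w=0$ is the one in which the problem has just been solved.

For symmetric $B$, the \emph{scaled Broyden family} consists of the matrices
\begin{equation}\label{scaled}
B_+=\gamma\bar B+\rho\,\frac{yy^T}{s^Ty}+\phi\,(s^TBs)\,ww^T .
\end{equation}
The \emph{one-parameter Broyden family} \cite{Broyden} is the case
$\gamma=\rho=1$. If also $\phi=0$, one obtains the BFGS update, which we
denote by $F(B,s,y)$. The scaling $\rho$ goes back to Huang \cite{Huang} and
Biggs \cite{Biggs}, and $\gamma$ to Oren and Luenberger \cite{OL}; see the
survey \cite{LS}. The parameters may depend on the triple. Note that
\eqref{scaled} implies
\begin{equation}\label{read}
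B_+s=\rho y,\qquad B_+v=\gamma Bv\quad(v\in\{y,Bs\}^\perp).
\end{equation}

\begin{definition}
A rule is \emph{consistent at $B$} if $\Phi(B,s,y)\to B$ along every sequence
of admissible triples with this $B$ and $\eta\to0$. It is \emph{consistent} if
it is consistent at every $B\in\cM$.
\end{definition}

Consistency says that a matrix which nearly fits the new data is nearly
unchanged. It does not require the secant equation $B_+s=y$, and it does not
restrict the rank or the range of $B_+-B$. On $\cP$, the BFGS and DFP updates
are continuous and consistent, as are their self-scaling versions with
$\gamma=s^Ty/s^TBs$.

\subsection{Background results}

It is classical that the Broyden family has quadratic termination, that it
reproduces CG, and that $B_n=H$ if $n$ iterations are needed
\cite{Broyden,Huang,Nazareth}. The first two properties extend to the scaled
family and to Huang's unsymmetric updates \cite{Huang,OL,LS}. Adachi
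\cite{Adachi} obtained general terminating schemes by solving the hereditary
equations. Dixon \cite{Dixon1} proved that all members of the Broyden family
give the same iterates on nonquadratic functions too. In \cite{Dixon2} he gave
necessary and sufficient conditions for such identical behavior within Huang's
family.

Our starting point is the theorem of Forsgren and Odland
\cite[Theorem~3.6]{FO15}. Let $B_0=I$, let the earlier directions be parallel
to those of CG, and let $g_k\ne0$. Then a symmetric matrix $U_k=B_k-B_{k-1}$
is a Broyden update if and only if
\begin{equation}\label{fo}
\range(U_k)\subseteq\cK_{k+1},\qquad U_kp_i=0\quad(i\le k-2),\qquad
B_kp_{k-1}=Hp_{k-1}.
\end{equation}
Imposed in every iteration, these conditions are sufficient for
$p_k\parallel p_k^{CG}$. They are not necessary.

Kolda, O'Leary and Nazareth \cite{KON} gave a necessary and sufficient
condition for CG-like behavior within a structured class of updates. Forsgren
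and Odland \cite{FO18} later characterized the matrices $B_k$ that give the CG
direction in one given iteration, and described the symmetric rank-one updates
that do so. Ek and Forsgren \cite[Proposition~4.1]{EF} treated symmetric
updates with range $\spn\{g_{k-1},g_k\}$ and obtained \eqref{scaled} with
$\gamma=1$. More recently, Bourhis et al.\ \cite{BCDMO} refined the relation
between CG, the Broyden family and limited-memory BFGS, and
Ansari-\"Onnestam and Forsgren \cite{AF} obtained termination without exact
linesearch.

The necessary conditions in these works concern either a single iteration or
updates of a prescribed form. In a single iteration the only restriction is
$B_kp_k^{CG}\parallel g_k$, which leaves most of $B_k$ free. To obtain
completeness without a prescribed form, we use instead that one rule must work
on all problems. We are not aware of an earlier classification of this kind,
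or of an earlier proof that termination implies equivalence to CG. Several of
our proofs alter the Hessian where the method has not yet observed it. This is
the resisting-oracle idea of complexity theory \cite{NY}.

\section{Results}\label{sec:results}

We begin with two elementary lemmas. The first is the preconditioned form of
\cite[Proposition~3.1]{FO15}.

\begin{lemma}\label{lem:cg}
Suppose that iteration $k$ is reached, that $p_j\parallel p_j^{CG}$ for $j<k$,
and that $p_k\ne0$. Then $p_k\parallel p_k^{CG}$ if and only if $p_k\in\cZ_k$
and $B_0p_k\in\cG_k$.
\end{lemma}

\begin{proof}
By \eqref{cg} and induction, $B_0^{-1}\cG_k=\cS_k+\R p_k^{CG}$. Since
$p_k^{CG}\in\cZ_k$ and $\cS_k\cap\cZ_k=\{0\}$, the intersection of this space
with $\cZ_k$ is $\R p_k^{CG}$.
\end{proof}

A \emph{first-order method} is an exact linesearch method in which $p_k$ is a
function of $x_0,g_0,\dots,g_k$. Every QN method with a given $B_0$ is of this
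kind. If $H$ is replaced by a Hessian that agrees with it on $\cS_k$, then
$x_j$, $g_j$, $p_j$ and, for QN, $B_j$ are unchanged for $j\le k$. The next
lemma supplies such Hessians.

\begin{lemma}\label{lem:ext}
\begin{itemize}
\item[(i)] If $P$ and $Y$ are $n\times m$ matrices and $P^TY$ is symmetric
positive definite, then $HP=Y$ for some $H\in\cP$.
\item[(ii)] Every admissible triple $(B,s,y)$ is the triple of iteration $0$
of QN, with $B_0=B$, on some problem.
\item[(iii)] Suppose that a first-order method completes iteration $k$ and
that $p_0,\dots,p_k$ are conjugate. Let $v\in\cS_{k+1}^\perp$, and let
$\sigma$ be the sign of $-g_k^Tp_k$. There is $H'\in\cP$ that agrees with $H$
on $\cS_k$ and has $H'p_k=\sigma(v-g_k)$. For this Hessian, $\alpha_k=\sigma$
and $g_{k+1}=v$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), take the block BFGS matrix
$H=I-P(P^TP)^{-1}P^T+Y(P^TY)^{-1}Y^T$; compare \cite[Lemma~A.1]{AF}. It is
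symmetric positive semidefinite and $HP=Y$. If $v^THv=0$, then $v=Pa$ and
$Y^TPa=0$, so $v=0$.

For (ii), choose $H\in\cP$ with $Hs=y$, and let $g_0=-(s^Ty/s^TBs)Bs$. Then
$p_0\parallel s$ and $s^T(g_0+Hs)=0$, so $s_0=s$.

For (iii), apply (i) to $P=(p_0,\dots,p_k)$ and
$Y=(Hp_0,\dots,Hp_{k-1},\sigma(v-g_k))$. Here $P^TY$ is diagonal with positive
diagonal entries. The values of $\alpha_k$ and $g_{k+1}$ follow by
substitution.
\end{proof}

Conjugacy is the standard sufficient condition for termination. We show next
that it is also necessary, however the directions are chosen.

\begin{proposition}\label{prop:conj}
Fix $x_0$ and $g_0$. Suppose that, for every $H\in\cP$, a first-order method
solves \eqref{qp} in at most $n$ iterations without breakdown. Then its
directions are conjugate for every $H\in\cP$.
\end{proposition}

\begin{proof}
Let $\hat x_k$ minimize $q$ over $x_0+\cS_k$, and let
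$\hat g_k\in\cS_k^\perp$ be the gradient there. Both depend on $H$ only
through its restriction to $\cS_k$, and $\hat g_k\neq0$ implies $g_k\ne0$. We
prove the following claim for $k=n-1,\dots,0$: for every $H$ such that
iteration $k$ is reached and $\hat g_k\ne0$,
\begin{equation}\label{claim}
\dim\cS_k=k,\qquad x_k=\hat x_k,\qquad p_k\in\cZ_k .
\end{equation}

Fix such an $H$. Let $d\in\cZ_k$ and $r\in\cS_k^\perp$ satisfy $d^Tr>0$. By
Lemma~\ref{lem:ext}(i), some $H'\in\cP$ agrees with $H$ on $\cS_k$ and has
$H'd=r$. Passing to $H'$ changes neither $\hat g_k$ nor any object in
\eqref{claim}. For $H'$, the minimizer over $x_0+\cS_k+\R d$ and its gradient
are
\begin{equation}\label{next}
\hat x_k+\theta d\quad\text{and}\quad\hat g_k+\theta r,
\qquad\text{where }\theta=-\frac{\hat g_k^Td}{d^Tr}.
\end{equation}

Let $k=n-1$. The nonzero vector $\hat g_k$ is orthogonal to $\cS_k$, so it is
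not orthogonal to $\cZ_k$. For any $d\in\cZ_k$ with $\hat g_k^Td<0$, take
$r=-\hat g_k$. Then $\theta=1$, and $\hat x_k+d$ solves the problem with
Hessian $H'$. It must equal $x_n$, so it lies on the line $x_k+\R p_k$. This
line does not depend on $d$, while $d$ ranges over an open half-space of
$\cZ_k$. Hence $\dim\cZ_k=1$ and the line is $\hat x_k+\cZ_k$. Since
$x_k-\hat x_k\in\cS_k$, \eqref{claim} follows.

Let $k\le n-2$, and assume the claim for $k+1$. If $p_k\in\cS_k$, then
$\hat g_{k+1}=\hat g_k\ne0$ and $\dim\cS_{k+1}\le k$, a contradiction. So
$p_k=a+d$ with $a\in\cS_k$ and $0\ne d\in\cZ_k$. Since $d\notin\cS_k$ and
$\dim\cS_k^\perp\ge2$, there is $r\in\cS_k^\perp$ with $d^Tr>0$ that is not a
multiple of $\hat g_k$. For the corresponding $H'$, \eqref{next} gives
$\hat g_{k+1}\ne0$. The claim for $k+1$ yields $\dim\cS_{k+1}=k+1$, hence
$\dim\cS_k=k$, and also
\[
x_k+\alpha_k(a+d)=\hat x_k+\theta d .
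\]
The components in $\cZ_k$ and $\cS_k$ give $\theta=\alpha_k\ne0$ and
$\hat x_k-x_k=\theta a$. Replacing $r$ by $2r$ halves $\theta$ and leaves
$\hat x_k$, $x_k$ and $a$ unchanged. Thus $a=0$ and $x_k=\hat x_k$, which
proves the claim.

Finally, if $p_0,\dots,p_{k-1}$ are conjugate and iteration $k$ is reached,
then $k\le n-1$ and $\hat g_k=g_k\ne0$. So $p_k\in\cZ_k$, and the proposition
follows by induction.
\end{proof}

Conjugate directions need not be those of CG. The following lemma is the main
tool for closing this gap. It inserts an extra iteration in front of a given
run, along a direction that the run has not explored, and leaves the run
itself almost unchanged.

\begin{lemma}\label{lem:insert}
Let $B_0\in\cM\cap\cP$, and let $\Phi$ be a continuous rule on $\cM$ that is
consistent at $B_0$. Consider a run from $B_0$ that reaches iteration $k$,
with $p_j\parallel p_j^{CG}$ for $j<k$, and let $0\ne v\in\cG_k^\perp$. For
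all small $\epsilon>0$ there is a problem with Hessian $H^\epsilon$ whose run
from $B_0$, with iterations numbered $-1,0,1,\dots$, reaches iteration $k$ and
has first direction $p^\epsilon_{-1}=v/\epsilon$. Moreover, as $\epsilon\to0$,
we have $H^\epsilon v\to B_0v$ and
\[
(B_j^\epsilon,g_j^\epsilon,p_j^\epsilon)\to(B_j,g_j,p_j)\quad(0\le j\le k),
\qquad (s_j^\epsilon,y_j^\epsilon)\to(s_j,y_j)\quad(0\le j<k).
\]
\end{lemma}

\begin{proof}
For $j<k$, both $Hp_j$ and $B_0p_j$ lie in $\cG_k$. Hence
$v^THp_j=p_j^TB_0v=0$. By Lemma~\ref{lem:ext}(i), some Hessian agrees with $H$
on $\cS_k$ and maps $v$ to $B_0v$. We may therefore assume that $Hv=B_0v$.
Take the Hessian and the initial gradient
\[
H^\epsilon=H+\epsilon\,\frac{g_0v^T+vg_0^T}{v^Tv},\qquad
g^\epsilon_{-1}=-\frac1\epsilon B_0v .
\]
For small $\epsilon$, $H^\epsilon\in\cP$. Since $g_0^Tv=0$, we have
$H^\epsilon v=B_0v+\epsilon g_0$. The first direction is $v/\epsilon$, the
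steplength is $1$, and the next gradient is exactly $g_0^\epsilon=g_0$. The
triple of this iteration has $\eta=\epsilon\|g_0\|/\|v\|$, so consistency
gives $B_0^\epsilon\to B_0$.

The rest of the run is determined by $(H^\epsilon,g_0,B_0^\epsilon)$, which
tends to $(H,g_0,B_0)$. In the given run, $B_j$ is nonsingular and $g_j\neq0$
for $j\le k$, and $g_j^Tp_j\ne0$ for $j<k$. The remaining assertions follow
from the continuity of $\Phi$, by induction on $j$.
\end{proof}

The next theorem concerns a single initial matrix, for example $B_0=I$. The
later matrices need not be symmetric or definite.

\begin{theorem}\label{thm:cg}
Let $B_0\in\cM\cap\cP$, and let $\Phi$ be a continuous rule on $\cM$ that is
consistent at $B_0$. Then $\Phi$ has quadratic termination from $B_0$ if and
only if it reproduces CG from $B_0$.
\end{theorem}

\begin{proof}
A rule that reproduces CG terminates because CG does. Conversely, assume
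quadratic termination. By Proposition~\ref{prop:conj}, every run from $B_0$
has conjugate directions. Consider a run that reaches iteration $k$, and
assume inductively that $p_j\parallel p_j^{CG}$ for $j<k$. For
$0\ne v\in\cG_k^\perp$, conjugacy in the run of Lemma~\ref{lem:insert} gives
$(H^\epsilon v)^Tp_k^\epsilon=0$. In the limit, $v^TB_0p_k=0$. Hence
$B_0p_k\in\cG_k$, and Lemma~\ref{lem:cg} gives $p_k\parallel p_k^{CG}$.
\end{proof}

For $B_0=I$, the sufficient conditions of \cite[Lemma~3.2]{FO15} are
$\range(B_k-I)\subseteq\cK_{k+1}$ and $B_kp_i=Hp_i$ for $i<k$. For a
consistent rule, a relaxed form of each is necessary.

\begin{proposition}\label{prop:structure}
A consistent rule on $\cP$ reproduces CG from $B_0\in\cP$ if and only if,
whenever a run from $B_0$ reaches iteration $k$,
\begin{itemize}
\item[(i)] $\range(B_k-\tau_kB_0)\subseteq\cG_k$ for some $\tau_k>0$, and
\item[(ii)] $B_k\cS_k=H\cS_k$.
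\end{itemize}
\end{proposition}

\begin{proof}
\emph{Sufficient:} Assume $p_j\parallel p_j^{CG}$ for $j<k$. Since
$B_kp_k=-g_k\in\cS_k^\perp$, symmetry and (ii) give $p_k\in\cZ_k$. By (i),
$\tau_kB_0p_k=-g_k-(B_k-\tau_kB_0)p_k\in\cG_k$. Now apply Lemma~\ref{lem:cg}.

\emph{Necessary:} Let $0\ne v\in\cG_k^\perp$. Since
$B_0\cS_{k+1}\subseteq\cG_k$, we have $B_0v\in\cS_{k+1}^\perp$. Use
Lemma~\ref{lem:ext}(iii), with $\sigma=1$, to make $g_{k+1}=\epsilon B_0v$,
where $\epsilon>0$. Then $s_k=p_k$ and $y_k-B_ks_k=\epsilon B_0v$, so
$B_{k+1}\to B_k$ as $\epsilon\to0$. Further, $v^TH'p_j=0$ for $j<k$ and
$v^TH'p_k=\epsilon v^TB_0v$. Thus \eqref{cg} gives
\[
p_{k+1}\parallel v+\epsilon\,\frac{v^TB_0v}{g_k^Tp_k}\,p_k .
\]
The matrix $B_{k+1}$ maps this vector into $\R B_0v$, so in the limit
$B_kv\in\R B_0v$. Every nonzero vector of $\cG_k^\perp$ is therefore an
eigenvector of $B_0^{-1}B_k$. Hence $B_k-\tau_kB_0$ vanishes on $\cG_k^\perp$
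for some $\tau_k>0$, and (i) follows by symmetry. If $\cG_k=\R^n$, any
$\tau_k>0$ will do.

Since $\cG_k^\perp=\cZ_k\cap g_k^\perp$ and $g_k^Tp_k\ne0$, we have
$\cZ_k=\R p_k\oplus\cG_k^\perp$. We have seen that $B_k$ maps both summands
into $\cS_k^\perp$. By symmetry $B_k\cS_k\subseteq\cZ_k^\perp=H\cS_k$, and the
dimensions agree.
\end{proof}

\subsection{Update rules that reproduce CG from every initial matrix}

We now let $B_0$ vary. The tail of a run is itself a run, started from $x_1$
and $B_1$. It must then agree with CG for two preconditioners, $B_0$ and
$B_1$, and this determines the form of the update. No continuity, consistency,
symmetry or definiteness is assumed here.

\begin{theorem}\label{thm:class}
Let $\Phi$ be any rule on any set $\cM$ of nonsingular matrices. Consider the
condition
\begin{equation}\label{general}
B_+=\gamma\bar B+wu^T+zy^T\quad\text{for some $\gamma\ne0$ and $u,z\in\R^n$.}
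\end{equation}
\begin{itemize}
\item[(i)] If \eqref{general} holds at every admissible triple with $w\ne0$,
then $\Phi$ reproduces CG from every $B_0\in\cM$.
\item[(ii)] If $\Phi$ reproduces CG from every $B_0\in\cM$, even if only in
iterations $k\le2$, then \eqref{general} holds at every admissible triple with
$w^TB^{-1}w\ne0$.
\item[(iii)] If $B$ and $B_+$ are symmetric, then \eqref{general} is
equivalent to \eqref{scaled} with $\gamma\ne0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We show by induction that, when iteration $k$ is reached,
$p_j\parallel p_j^{CG}$ for $j<k$ and
\begin{equation}\label{induct}
B_k\cZ_k=\cS_k^\perp,\qquad (B_k-\tau_kB_0)\cZ_k\subseteq\cG_k
\quad\text{for some }\tau_k\ne0 .
\end{equation}
For $k=0$ take $\tau_0=1$. Assume the statement for $k$. Since
$g_k\in\cS_k^\perp$, the first relation gives $p_k\in\cZ_k$, and the second
then gives $B_0p_k\in\cG_k$. So $p_k\parallel p_k^{CG}$ by Lemma~\ref{lem:cg}.

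If iteration $k+1$ is reached, then $w\ne0$ by \eqref{grad}. For
$v\in\cZ_{k+1}=\cZ_k\cap y_k^\perp$, \eqref{general} and \eqref{grad} give
\[
s_k^TB_{k+1}v=0,\qquad B_{k+1}v-\gamma B_kv\in\spn\{g_k,g_{k+1}\}.
\]
The vectors $B_kv$, $g_k$ and $g_{k+1}$ lie in $\cS_k^\perp$. Hence
$B_{k+1}\cZ_{k+1}\subseteq\cS_{k+1}^\perp$, with equality since $B_{k+1}$ is
nonsingular and the dimensions agree. The second relation in \eqref{induct}
holds with $\tau_{k+1}=\gamma\tau_k$.

(ii) By Lemma~\ref{lem:ext}(ii), let the triple be that of iteration $0$ of a
run. Then $B_1=B_+$ and $g_1\parallel w$. Define a linear map
$L:s^\perp\to\R^n$ by
\[
L(\bar Bp)=B_+p,\qquad p\in y^\perp .
\]
Since $p_1\parallel p_1^{CG}$, we have $p_1\in y^\perp$, and \eqref{cg} and
\eqref{bar} give $\bar Bp_1\parallel g_1$. As $B_+p_1=-g_1$, it follows that
$Lg_1\parallel g_1$. Also, $g_1^Tp_1$ is a nonzero multiple of $w^TB^{-1}w$.
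So iteration $1$ is completed, and $s^\perp=\R g_1\oplus\cS_2^\perp$.

Let $0\ne v\in\cS_2^\perp$, and use Lemma~\ref{lem:ext}(iii) to make $g_2=v$.
This does not change the triple or $p_1$. The direction $p_2$ is parallel to
the third direction of CG with preconditioner $B$, started at $x_0$. It is
also parallel to the second direction of CG with preconditioner $B_+$, started
at $x_1$. Hence $p_2\in y^\perp$ and, for some $\delta,\delta'\ne0$,
\[
p_2\in\delta B^{-1}v+\spn\{s,p_1\},\qquad p_2\in\delta'B_+^{-1}v+\R p_1 .
\]
Therefore $\bar Bp_2\in\delta v+\R g_1$ and $B_+p_2\in\delta'v+\R g_1$, so that
$Lv\in(\delta'/\delta)v+\R g_1$.

Thus $L$ induces a linear map of $s^\perp/\R g_1$ for which every nonzero
vector is an eigenvector with a nonzero eigenvalue. This map is $\gamma$ times
the identity for some $\gamma\ne0$. If $n=2$, the quotient is trivial and we
take $\gamma=1$. So $E=B_+-\gamma\bar B$ maps $y^\perp$ into $\R w$. In the
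decomposition
\[
E=E\Bigl(I-\frac{sy^T}{s^Ty}\Bigr)+\frac{Es}{s^Ty}\,y^T ,
\]
the first term has range in $\R w$. This proves \eqref{general}.

(iii) Clearly \eqref{scaled} is a special case of \eqref{general}. Conversely,
let $E=B_+-\gamma\bar B$ be symmetric with $Ey^\perp\subseteq\R w$. For
$p\in y^\perp$ we have $p^TEs=s^TEp=0$, so $Es=\rho y$ for some $\rho$. The
symmetric matrix $E-\rho yy^T/s^Ty$ annihilates $s$ and maps $y^\perp$ into
$\R w$. Its range lies in $\R w$, so it is a multiple of $ww^T$.
\end{proof}

The triples excluded in (ii) are those after which CG itself has finished or
breaks down. If every matrix in $\cM$ has positive-definite symmetric part,
then $w^TB^{-1}w\ne0$ whenever $w\ne0$, and (i) and (ii) are exact converses.
The theorem also covers the symmetric rank-one update, provided that BFGS, for
example, is used where that update is undefined or singular.

\subsection{Completeness of the Broyden family}

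We can now prove the main result. It is stated for rules on $\cP$, which is no
restriction for a symmetric rule defined at all triples with $B\in\cP$ and
$s^Ty>0$. Indeed, these triples form a connected set, and consistency gives
$\Phi(B,s,Bs)=B$. So a continuous and consistent rule with symmetric
nonsingular values maps them into $\cP$.

\begin{theorem}\label{thm:main}
Let $n\ge3$, and let $\Phi$ be a continuous and consistent rule on $\cP$. The
following are equivalent:
\begin{itemize}
\item[(a)] $\Phi$ has quadratic termination from every $B_0\in\cP$;
\item[(b)] $\Phi$ reproduces CG from every $B_0\in\cP$;
\item[(c)] at every admissible triple, $B_+$ belongs to the scaled Broyden
family \eqref{scaled}, with $\gamma,\rho>0$.
\end{itemize}
Moreover, the following are equivalent:
\begin{itemize}
\item[(d)] (a) holds, and $B_n=H$ in every run that needs $n$ iterations;
\item[(e)] at every admissible triple, $B_+$ belongs to the one-parameter
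Broyden family.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:cg}, (a) and (b) are equivalent. By
Theorem~\ref{thm:class}, (c) implies (b), and (b) implies \eqref{scaled}
wherever $w\ne0$.

Assume (b) and let $w=0$, so that $y\parallel Bs$. Given $0\neq v\in y^\perp$,
choose $e\ne0$ orthogonal to $s$ and $v$. For $\epsilon>0$ the triple
$(B,s,y+\epsilon e)$ is admissible, its vector $w$ is nonzero, and $v$ is
orthogonal to $y+\epsilon e$ and $Bs$. Letting $\epsilon\to0$ in \eqref{read}
gives $B_+s\in\R y$ and $B_+v\in\R Bv$. Since $v$ is arbitrary, there is one
$\gamma$ such that $B_+=\gamma B=\gamma\bar B$ on $y^\perp$. Hence
\eqref{scaled} holds in this case too. As $n\ge3$, the space
$\{y,Bs\}^\perp$ always contains a unit vector $v$, and \eqref{read} gives
\begin{equation}\label{params}
\rho=\frac{s^TB_+s}{s^Ty}>0,\qquad \gamma=\frac{v^TB_+v}{v^TBv}>0 .
\end{equation}
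This proves (c). It also shows that $\rho$ and $\gamma$ are uniquely
determined, continuous functions of the triple. For $\gamma$, use that along a
convergent sequence of triples, every limit point of the unit vectors $v$ is a
valid choice for the limit triple.

For the second part we may assume (a)--(c), since each of (d) and (e) implies
them. Let $\gamma_k$ and $\rho_k$ be the parameters in iteration $k$ of a run.
For $i<k$, the step $s_i$ is orthogonal to $y_k$ and to
$B_ks_k\parallel g_k$. By \eqref{read}, a run with $n$ iterations therefore
has
\begin{equation}\label{product}
B_ns_i=\rho_i\gamma_{i+1}\cdots\gamma_{n-1}\,Hs_i,\qquad i=0,\dots,n-1 .
\end{equation}
The steps form a basis, so (e) implies (d).

Assume (d). Comparing $i=0$ and $i=1$ in \eqref{product} gives
\begin{equation}\label{two}
\rho_0\gamma_1=\rho_1 .
\end{equation}
This holds in every run that reaches iteration $2$. Indeed,
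Lemma~\ref{lem:ext}(iii), applied for $k=2,\dots,n-2$ with $v\ne0$, turns such
a run into one that needs $n$ iterations, without changing its first two
triples.

Take a triple with $w\ne0$, and let it be that of iteration $0$ of a run.
Since $n\ge3$, there is a nonzero $v\in\cG_1^\perp$. Apply
Lemma~\ref{lem:insert} with $k=1$. The new run reaches its third iteration, so
\eqref{two} gives $\rho_{-1}^\epsilon\gamma_0^\epsilon=\rho_0^\epsilon$. By
\eqref{params},
\[
\rho^\epsilon_{-1}=\frac{v^TB_0^\epsilon v}{v^TH^\epsilon v}\to1 .
\]
By continuity, $\gamma_0=\rho_0$. Thus $\gamma=\rho$ at every triple with
$w\ne0$.

Return to the original run, and use Lemma~\ref{lem:ext}(iii) to make
$g_2\ne0$. Its second triple then has $w\ne0$, so $\gamma_1=\rho_1$, and
\eqref{two} gives $\rho_0=1$. Hence $\gamma=\rho=1$ wherever $w\ne0$, and
everywhere by continuity. This is (e).
\end{proof}

Each of the conditions \eqref{fo} is a hypothesis of the completeness theorem
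in \cite{FO15}. None is assumed in Theorem~\ref{thm:main}. All of them follow
from (d), which refers only to the final iterate and the final matrix.

\subsection{Relation to Dixon's theorem}

A rule on $\cP$ can be used, with exact linesearch, on any smooth strongly
convex function $f$, and \eqref{grad} remains valid. In this setting Dixon's
theorem \cite{Dixon1} states that updates from the one-parameter Broyden
family that stay in $\cP$ give the same iterates as BFGS with the same $x_0$
and $B_0$. The converse holds with no assumption on the rule.

\begin{theorem}\label{thm:dixon}
Let $n\ge3$, and let $\Phi$ be any rule on $\cP$. Then $\Phi$ gives the same
iterates as BFGS for every strongly convex $f\in C^\infty(\R^n)$, every $x_0$
and every $B_0\in\cP$, if and only if $B_+$ belongs to the one-parameter
Broyden family at every admissible triple with $w\ne0$.
\end{theorem}

\begin{proof}
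Sufficiency is Dixon's theorem. For necessity, fix a triple with $w\ne0$. By
Lemma~\ref{lem:ext}, there is a quadratic function $q$ on which BFGS has this
triple in iteration $0$ and has $g_2\ne0$. Its iterates $x_0,\dots,x_3$ are
distinct. Put $C_1=F(B,s,y)$ and $D_1=\Phi(B,s,y)$.

Let $f$ have the same gradients as $q$ at $x_0$ and $x_1$. By the hypothesis
for $(x_0,B)$, BFGS from $(x_1,C_1)$ and $\Phi$ from $(x_1,D_1)$ give the same
iterates on $f$. By the hypothesis for $(x_1,D_1)$, these are also the
iterates of BFGS from $(x_1,D_1)$. We compare the two BFGS runs. Let $C_2$ and
$D_2$ be their next matrices when $f=q$.

Fix $k\in\{1,2\}$, and form $\bar C_k$ and $\bar D_k$ with the step $s_k$. Let
$\chi$ be a smooth function with compact support that equals $1$ near
$x_{k+1}$ and $0$ near $x_0,\dots,x_k$. For small $e\in s_k^\perp$, the
function
\[
f(x)=q(x)+\chi(x)\,e^T(x-x_{k+1})
\]
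is strongly convex. Its gradient at $x_{k+1}$ is $h=g_{k+1}+e\in s_k^\perp$, so
the iterates up to $x_{k+1}$ are the same as for $q$. For $h\ne0$, let $p$ and
$p'$ be the directions of the two runs at $x_{k+1}$. They are parallel. With
$\tilde y=h-g_k$ we have
\[
\bar C_kp+\frac{\tilde y^Tp}{s_k^T\tilde y}\,\tilde y=-h .
\]
Multiplication by $s_k^T$ gives $\tilde y^Tp=0$, so $\bar C_kp=-h$. Likewise
$\bar D_kp'=-h$.

Both $\bar C_k$ and $\bar D_k$ have null space $\R s_k$ and range $s_k^\perp$.
So $\bar D_k=L\bar C_k$ for a linear map $L$ of $s_k^\perp$, and
$Lh=-\bar D_kp\parallel h$. The eigenvectors of $L$ thus contain an open subset
of $s_k^\perp$. Hence $\bar D_k=\lambda_k\bar C_k$ for a scalar $\lambda_k$.
Since $C_ks_k$ and $D_ks_k$ are both parallel to $g_k$,
\begin{equation}\label{dix}
D_k-\lambda_kC_k\in\R\,g_kg_k^T,\qquad k=1,2 .
\end{equation}
We have $D_2s_1=C_2s_1=y_1$ and $g_2^Ts_1=0$, so $\lambda_2=1$. Therefore
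\[
D_2-C_2=\bar D_1-\bar C_1=(\lambda_1-1)\bar C_1
\]
has rank at most one. As $\bar C_1$ has rank $n-1\ge2$, we get $\lambda_1=1$.
By \eqref{dix} and \eqref{grad}, $D_1-C_1$ is a multiple of $ww^T$.
\end{proof}

\subsection{Remarks on the assumptions}\label{sec:sharp}

We give four examples in which one hypothesis of the implication
(a)$\Rightarrow$(c) in Theorem~\ref{thm:main} is relaxed and (c) fails. The
first three are rules on $\cP$, with $n\ge3$, of the form
\[
B_+=\kappa\bigl((1-\theta)F(B+\mu I,s,y)+\theta B\bigr),\qquad
\kappa>0,\quad 0\le\theta\le1,\quad\mu\ge0,
\]
arranged so that $\mu_k=0$ for $k\ge1$ in every run.

Such a run has ended once $n$ iterations with $\theta=0$ have been made. This
is a variant of the result on skipped updates in \cite{KON}. To prove it, we
show by induction on $k$ that $g_k^Ts_i=0$ and $B_ks_i\parallel y_i$ for all
$i<k$ with $\theta_i=0$. These relations give $s_k^TB_ks_i=0$ and
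$s_i^Ty_k=s_k^Ty_i=0$. Hence $g_{k+1}^Ts_i=0$ and
$B_{k+1}s_i=\kappa_kB_ks_i$. Also $g_{k+1}^Ts_k=0$, and
$B_{k+1}s_k=\kappa_ky_k$ if $\theta_k=0$. The steps with $\theta=0$ are thus
conjugate and orthogonal to all later gradients, as required.

\paragraph{Consistency is needed.}
Take $\theta=0$ and $\mu=(\det B-1)^2$, and choose $\kappa$ so that
$\det B_+=1$. This rule is continuous and satisfies (a). Let $e_i$ be the
coordinate vectors, let $s=e_1$ and $y=e_1+e_2$, and choose $B\in\cP$ such that
$Be_1=e_1$, $Be_3\notin\R e_3$ and $\det B$ is irrational. Then $\mu>0$ and
$e_3\in\{y,Bs\}^\perp$, but $B_+e_3=\kappa(B+\mu I)e_3\notin\R Be_3$. By
\eqref{read}, (c) fails.

\paragraph{Continuity is needed.}
Take $\theta=0$. Let $\mu=\eta$ if $\det B$ is irrational, and $\mu=0$
otherwise. Choose $\kappa\in[1,1+\eta]$ so that $\det B_+$ is rational whenever
$\eta>0$. If $\eta=0$, then $w=0$ and the run has ended. This rule is
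consistent and satisfies (a). It violates (c) at the same triple as above.

\paragraph{The bound $n$ cannot be replaced by $n+1$.}
Take $\mu=0$, and choose $\kappa$ so that $\det B_+=(1+\eta)\det B$. Let
$\theta$ be a continuous function of $(\det B,\eta)$ that equals $1$ at
$(3/2,2)$ and vanishes unless $1<\det B<2$ and $\eta>1$. The rule is continuous
and consistent. After an iteration with $\theta>0$, the determinant stays
above $2$. There is thus at most one such iteration, and every problem is
solved in at most $n+1$ iterations. Now let $\det B=3/2$ and $y=Bs+2e$, with
$s$ and $e$ orthonormal. Then $B_+s=\kappa Bs\notin\R y$, so (c) fails.

\paragraph{One initial matrix does not determine the rule.}
Let $n\ge4$ and
\[
B_+=F(B,s,y)+\eta^2zz^T,\qquad z=\frac{Ba}{\|s\|},\qquad
a=Bs-\frac{\|Bs\|^2}{s^TBs}\,s .
\]
This rule is continuous and consistent, and $B_+s=y$ because $z^Ts=0$. From
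$B_0=I$, the conditions of Proposition~\ref{prop:structure} hold with
$\tau_k=1$. Indeed, suppose that they hold up to iteration $k$, so that
$p_0,\dots,p_k$ are parallel to the CG directions. Then $a$ lies in
$\cG_k=\cS_{k+1}$ and is orthogonal to $B_ks_k\parallel g_k$. Hence
$a\in\cS_k$ and $z\in H\cS_k\subseteq\cG_k$. The BFGS matrix agrees with $B_k$
on $\cS_k$, maps $s_k$ to $Hs_k$, and differs from $B_k$ by a matrix with range
in $\cG_{k+1}$. So the conditions hold for $k+1$, and the rule reproduces CG
from $B_0=I$. The term $\eta^2zz^T$ acts like the stabilizers of \cite{EF}.

To see that (c) fails, let $s$ not be an eigenvector of $B$, so that $z\ne0$.
Let $y=Bs+e$, with $e\ne0$ orthogonal to $s$ and $z$. Then
$z\notin\spn\{y,Bs\}$. Since $n\ge4$, the equality $B_+v=Bv$ holds for some but
not all nonzero $v\in\{y,Bs\}^\perp$. This contradicts \eqref{read}.

\section{Conclusions}\label{sec:conclusions}

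For continuous and consistent update rules, termination in $n$ iterations is
possible only by generating the iterates of CG. For $n\ge3$, the symmetric
rules of this kind that terminate from every positive-definite initial matrix
are exactly those of the scaled Broyden family. Those that also recover the
Hessian are exactly those of the one-parameter Broyden family. The range and
hereditary conditions assumed in \cite{FO15} thereby become conclusions.
Without continuity or consistency, Theorem~\ref{thm:class} gives the form of
the rules, symmetric or not, that reproduce CG from every initial matrix, and
Theorem~\ref{thm:dixon} characterizes the Broyden family by Dixon's property.

The results concern exact arithmetic and exact linesearch. The classification
is for rules that depend on the current triple only, so it does not cover
methods with further stored information, such as limited-memory methods with
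several pairs. The example in Section~\ref{sec:sharp} that terminates in $n+1$
iterations uses a cutoff function. We do not know whether a real-analytic
consistent rule on $\cP$ outside the scaled Broyden family can terminate
finitely on every problem \eqref{qp} from every initial matrix.

\begin{thebibliography}{99}\small

\bibitem{Adachi} N. Adachi. On variable-metric algorithms.
\emph{J. Optim. Theory Appl.} 7 (1971), 391--410.

\bibitem{AF} A. Ansari-\"Onnestam and A. Forsgren. Finite Newton-step
generation via subspace quasi-Newton methods for quadratic problems.
arXiv:2407.03072.

\bibitem{Biggs} M. C. Biggs. Minimization algorithms making use of
non-quadratic properties of the objective function.
\emph{J. Inst. Math. Appl.} 8 (1971), 315--327.

\bibitem{BCDMO} J. Bourhis, O. Cordelier, J.-P. Dussault, O. Mouhtal and
D. Orban. Quasi-Newton and Krylov methods for the solution of nonconvex
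trust-region subproblems. arXiv:2605.23761, 2026.

\bibitem{Broyden} C. G. Broyden. Quasi-Newton methods and their application to
function minimisation. \emph{Math. Comp.} 21 (1967), 368--381.

\bibitem{Dixon1} L. C. W. Dixon. Quasi-Newton algorithms generate identical
points. \emph{Math. Programming} 2 (1972), 383--387.

\bibitem{Dixon2} L. C. W. Dixon. Variable metric algorithms: necessary and
sufficient conditions for identical behavior of nonquadratic functions.
\emph{J. Optim. Theory Appl.} 10 (1972), 34--40.

\bibitem{EF} D. Ek and A. Forsgren. Exact linesearch limited-memory
quasi-Newton methods for minimizing a quadratic function.
\emph{Comput. Optim. Appl.} 79 (2021), 789--816. Numbering as in the
September 2018 version of arXiv:1809.10590.

\bibitem{FO15} A. Forsgren and T. Odland. On the connection between the
conjugate gradient method and quasi-Newton methods on quadratic problems.
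\emph{Comput. Optim. Appl.} 60 (2015), 377--392. Numbering as in
arXiv:1407.1268.

\bibitem{FO18} A. Forsgren and T. Odland. On exact linesearch quasi-Newton
methods for minimizing a quadratic function.
\emph{Comput. Optim. Appl.} 69 (2018), 225--241.

\bibitem{HS} M. R. Hestenes and E. Stiefel. Methods of conjugate gradients for
solving linear systems. \emph{J. Res. Nat. Bur. Standards} 49 (1952),
409--436.

\bibitem{Huang} H. Y. Huang. Unified approach to quadratically convergent
algorithms for function minimization. \emph{J. Optim. Theory Appl.} 5 (1970),
405--423.

\bibitem{KON} T. G. Kolda, D. P. O'Leary and L. Nazareth. BFGS with update
skipping and varying memory. \emph{SIAM J. Optim.} 8 (1998), 1060--1083.

\bibitem{LS} L. Luk\v{s}an and E. Spedicato. Variable metric methods for
unconstrained optimization and nonlinear least squares.
\emph{J. Comput. Appl. Math.} 124 (2000), 61--95.

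\bibitem{Nazareth} L. Nazareth. A relationship between the BFGS and conjugate
gradient algorithms and its implications for new algorithms.
\emph{SIAM J. Numer. Anal.} 16 (1979), 794--800.

\bibitem{NY} A. S. Nemirovsky and D. B. Yudin. \emph{Problem Complexity and
Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{OL} S. S. Oren and D. G. Luenberger. Self-scaling variable metric
(SSVM) algorithms, Part I. \emph{Management Sci.} 20 (1974), 845--862.

\end{thebibliography}

\end{document}
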